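\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{natbib}
\usepackage[margin = 2.3cm]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Go}{G^{\mathrm{obs}}}
\newcommand{\avg}{\frac{1}{n}\sum_{i \in [n]}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\allowdisplaybreaks[2]

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
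\newtheorem{remark}{Remark}[section]

\title{Network Errors Can Hide Spillovers but Cannot Fake Them:\\
Root-$n$ Lower Confidence Bounds under\\ Unrestricted Network Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a large estimated spillover can be certified not to be an artifact of a wrong network.
We consider one cross-section from a spatial autoregressive model with a randomized covariate that takes at least three values.
The observed network has bounded degree, and the true network is arbitrary.
Instrumental variable moments cannot provide such a certificate: they can all hold at a coefficient above the true one, and network-adjusted GMM then returns that coefficient for every penalty.
We construct a closed-form estimator whose pseudo-true value never exceeds the true coefficient and equals it when the network is correct.
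It yields a lower confidence bound that is asymptotically valid uniformly over all true networks, with no uncertainty set and no bound on the size of the errors.
When the observed network is correct, the bound has exact asymptotic coverage and is within $O_P(n^{-1/2})$ of the truth.
Otherwise, the additional gap is linear in the weight of omitted links and quadratic in the errors on included links.
The gap is of optimal order in terms of the total network error, and no nontrivial upper bound can have the same validity.
\end{abstract}

\section{Introduction}

An estimate of a social interaction effect is computed from a network that the researcher has chosen or collected, and this network is rarely the one through which units actually interact.
When the estimate is large, a reader may therefore suspect that the choice of network produced it.
The suspicion is legitimate, because network errors do not always attenuate.
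In a spatial autoregressive (SAR) model with true coefficient $1/2$, false links alone can push the instrumental variable (IV) estimand arbitrarily close to one (Remark \ref{rem:inflate}).

Most existing remedies restrict the network or its errors.
\citet{lewbel2024} assume that few links are wrong, \citet{lewbel2025} that links are misclassified at random, and \citet{boucher2025} that the distribution of the network can be estimated.
Other work relies on many small networks \citep{lewbel2023}, on panel data \citep{depaula2025}, on low-rank or sparse structure \citep{hayes2026, li2026}, or on a parametric family of weights \citep{niu2026}.
For situations in which none of these is available, \citet{hoshino2026} proposes network-adjusted GMM (NA-GMM).
This estimator may alter the interaction matrix on a given uncertainty set, at a quadratic cost scaled by a penalty $\rho$.
It converges to a pseudo-true value, and Hoshino recommends reading its stability in $\rho$ as a diagnostic of robustness.
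In that paper's application, a spatial coefficient of about $0.8$ hardly moves with $\rho$.

This leads to our question.
Can the cost of the network error be read from the data, instead of being set through $\rho$, in such a way that the pseudo-true value always falls on a known side of the truth?
In inferential terms, we want a statement ``the coefficient is at least $\hat L$'' that is valid when the uncertainty set contains \emph{every} pair of units, and that loses nothing in rate when the observed network happens to be right.

We show that this is possible when one covariate is randomized and is not binary.
The construction has three parts.
First, whatever the true network is, a shock to the observed peers of a unit moves that unit by a combination of the peers' responses whose total weight is at most the SAR coefficient.
Second, we choose the IV so that all of these peers respond equally when the observed network is correct.
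The amount by which the IV estimand can exceed the truth is then a product of two discrepancies.
Third, the squares of both discrepancies can be estimated without bias from the way the dispersion of outcomes varies with the randomized covariate.
We subtract a multiple of these squares from the IV estimate.

The closest results that leave the network unrestricted concern other hypotheses.
The null of \emph{no} spillover can be tested by randomization \citep{aronow2012, athey2018} or in short panels \citep{boot2026}.
Our bound tests the null that the coefficient is at most any given value, under which there are spillovers through an unknown network.
\citet{choi2017} obtains one-sided intervals for attributable treatment effects under monotonicity without modeling the network.
That work is closest to ours in spirit, but it does not concern a structural coefficient.
The sensitivity analyses of \citet{armstrong2021} and \citet{schroder2026} require the user to bound the misspecification.
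To our knowledge, no previous procedure for the SAR coefficient is both valid for every true network and root-$n$ tight at the observed one.

Several of our tools are borrowed.
The first part above is the maximum principle of discrete potential theory, and the weights in our IV are its equilibrium charges \citep{kemeny1976}.
A bias of product form is familiar from orthogonal moments \citep{chernozhukov2018}, and \citet{liu2020} estimate part of such a bias in order to test the coverage of an interval.
Recovering squared coefficients from heteroskedasticity goes back to \citet{hildreth1968}.
What is particular to our problem is that the \emph{whole} upward bias is dominated by an estimable quantity, although the network error itself is not estimable.

\begin{flushleft}
\textbf{Paper Outline.}
\end{flushleft}

Section \ref{sec:model} describes the model, shows that IV moments and the NA-GMM path can overstate the coefficient without warning, and defines the estimator.
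Section \ref{sec:bias} determines the sign and the exact order of its population bias.
Section \ref{sec:asymp} gives the main result, Theorem \ref{thm:main}, together with impossibility results that match it.
Section \ref{sec:conclude} lists what remains open.
Proofs are collected in the Appendix.

\begin{flushleft}
\textbf{Notation.}
\end{flushleft}

Let $[n] = \{1,\ldots,n\}$, and let $\one$ be a vector of ones.
For a row or column vector, $\|\cdot\|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms.
For a matrix, $\|\cdot\|_\infty$, $\|\cdot\|_1$, and $\|\cdot\|_{\mathrm{op}}$ are the largest absolute row sum, the largest absolute column sum, and the spectral norm, and $A_{NN'}$ is the submatrix with rows $N$ and columns $N'$.
The letter $c$ stands for positive constants that do not depend on $n$ or on the true network.

\section{Network-Discounted Estimator}\label{sec:model}

\subsection{Setup}

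We observe $Y, X \in \mathbb{R}^n$ generated by
\begin{align}\label{eq:sar}
    Y = \alpha_0 G Y + \beta_0 X + \varepsilon .
\end{align}
The intercept and any other regressors are absorbed in $\varepsilon$.
The true interaction matrix $G$ is unknown.
The researcher holds a matrix $\Go$, and $D \coloneqq G - \Go$ is the network error.
Both matrices are non-random.
For each unit $i$, the researcher also chooses a working set $N_i \subset [n] \setminus \{i\}$ that contains the observed peers $\{j : \Go_{ij} \neq 0\}$.
It may consist of these peers alone, and it need not contain any true peer.

\begin{assumption}[Randomized covariate]\label{as:X}
    $X_1, \ldots, X_n$ are IID with a known, fixed law that has mean zero, variance one, finite moments of all orders, and at least three support points.
\end{assumption}

\begin{assumption}[Observed network]\label{as:obs}
    (i) $\Go$ is nonnegative and its rows sum to one.
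    (ii) $|N_i| \le d$ for all $i$, and each unit belongs to at most $d$ working sets.
    (iii) For a constant $\bar a \in (0,1)$ chosen by the researcher, $\|(I - \bar a \Go)^{-1}\|_1 \le c_M$.
\end{assumption}

\begin{assumption}[True model]\label{as:true}
    (i) $G$ is a real matrix with zero diagonal and $\|G\|_\infty \le 1$, and $0 \le \alpha_0 < 1$.
    (ii) $1/c_\beta \le |\beta_0| \le c_\beta$.
    (iii) $\varepsilon$ is independent of $X$, and $\max_i \bbE|\varepsilon_i|^q \le c_\varepsilon$ for some fixed $q \in (4,6]$.
\end{assumption}

Assumption \ref{as:X} describes, after standardization, an experiment that assigns a dose or a subsidy at three or more levels.
It makes the covariate unrelated to both networks, and in this respect it is stronger than the fixed design of \citet{hoshino2026}.
Assumption \ref{as:obs} involves only observed objects.
If $\Go$ is a row-normalized undirected graph, part (iii) holds with $c_M = d/(1-\bar a)$.

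Assumption \ref{as:true}(i) says only that $\alpha_0 G$ has no self-links and is a contraction in $\|\cdot\|_\infty$.
The bound on $G$ is the usual normalization that gives $\alpha_0$ its scale.
Signs are absorbed in $G$, so $\alpha_0$ measures the magnitude of the interaction.
The true network may be directed, weighted, signed, or dense, and it may have isolated or dominant units.
The errors may have arbitrary means and dependence, and their law may depend on the networks.

All asymptotic statements hold along every sequence of models that satisfies the assumptions with fixed constants.
In particular, $(\alpha_0, \beta_0, G)$ may change with $n$, so the statements are uniform over the model class.

\subsection{Overstatement by IV moments}

For IVs $Z_i$ and $\theta = (\alpha,\beta)^\top$, let $\bar q_n(\theta) \coloneqq n^{-1}\sum_i Z_i \{Y_i - \alpha (\Go Y)_i - \beta X_i\}$.
Given uncertainty sets $\mathcal U(i)$ of total size $m$ and a weight matrix $\Omega_n$, the NA-GMM estimator $\hat\theta_{n,\rho}$ minimizes
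\begin{align}\label{eq:nagmm}
    \bar q_n(\theta)^\top \Bigg( \Omega_n^{-1} + \frac{m\alpha^2}{\rho n^2} \sum_{i \in [n]} \sum_{j \in \mathcal U(i)} Z_i Z_i^\top Y_j^2 \Bigg)^{-1} \bar q_n(\theta)
\end{align}
over a compact set $\Theta$ \citep[Lemma 2.1 and Section 3.1]{hoshino2026}.
The case $\rho = \infty$ is ordinary GMM.

Consider the following \emph{triangle design}.
The units form groups of three.
In $\Go$, each unit puts weight $1/2$ on each of the other two members, who also form $\mathcal U(i)$.
In $G$, each group is a directed cycle with unit weights.
In this design only, we treat $G$ as random: the orientations are chosen by independent fair coins, independently of $(X,\varepsilon)$.
The errors are IID with mean zero, and $\alpha_0 \in (0,1)$ and $\beta_0$ are fixed.

\begin{proposition}\label{prop:fool}
    In the triangle design, under Assumptions \ref{as:X} and \ref{as:true}, $\bbE[Y \mid X] = \beta^\dagger (I - \alpha^\dagger \Go)^{-1} X$, where
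    \begin{align*}
        \alpha^\dagger = \alpha_0 + \frac{\alpha_0^2(1-\alpha_0)}{2+\alpha_0+\alpha_0^2} > \alpha_0, \qquad \beta^\dagger = \beta_0 \frac{1-\alpha^\dagger}{1-\alpha_0}.
    \end{align*}
    Let $Z_i$ be any fixed-dimensional functions of $X$ that have uniformly bounded fourth moments and include $(\Go X)_i$ and $X_i$.
    Suppose that the eigenvalues of $\Omega_n$ are bounded away from zero and infinity and that $\theta^\dagger = (\alpha^\dagger,\beta^\dagger)^\top \in \Theta$.
    Then $\hat\theta_{n,\rho} = \theta^\dagger + O_P(n^{-1/2})$ for every $\rho \in (0,\infty]$.
\end{proposition}

Here the uncertainty set is correct, every over-identifying restriction holds, and the limiting NA-GMM path is flat.
Nevertheless, the coefficient is overstated.
Since $\bbE[Y \mid X]$ is that of a correctly specified model, no moment that is linear in $Y$ can reveal the problem.
We will see that quadratic moments are enough.

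\begin{remark}[Size of the overstatement]\label{rem:inflate}
    Let $M_0 \coloneqq (I - \alpha_0 G)^{-1}$.
    With IVs $(\Go X, X)$, the population IV coefficient is $\tr\{(\Go)^\top M_0\}/\tr\{(\Go)^\top \Go M_0\}$.
    Let $G$ link $i$ to $i+1$ modulo $n$, and let $\Go$ spread equal weight over $i + O_k$, where $O_k = \{1,\ldots,k\} \cup \{2k, 3k, \ldots, k^3\}$.
    As $n \to \infty$, the coefficient tends to
    \begin{align*}
        |O_k| \sum_{s \in O_k} \alpha_0^s \Big/ \sum_{s, s' \in O_k:\, s \le s'} \alpha_0^{s'-s}.
    \end{align*}
    The denominator is $|O_k| + O(k)$, and $|O_k| \ge k^2$.
    Hence the ratio tends to $\alpha_0/(1-\alpha_0)$ as $k \to \infty$.
\end{remark}

\subsection{The estimator}

For $a \in [0,\bar a]$, let $M(a) \coloneqq (I - a\Go)^{-1}$ and $h_i \coloneqq (\Go_{ij})_{j \in N_i}$.
Define the residual, the IV weights, and the IV by
\begin{align}\label{eq:iv}
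    r_i(a) \coloneqq Y_i - a (\Go Y)_i, \qquad
    x_i(a) \coloneqq \{M(a)_{N_i N_i}\}^{-1} \one, \qquad
    Z_i(a) \coloneqq \sum_{j \in N_i} x_{ij}(a) X_j .
\end{align}
By Lemma \ref{lem:max} below, the inverse exists and $x_{ij}(a) \in [1-a, 1]$.
This weight is the probability that a walk from $j$, which follows $\Go$ and survives each step with probability $a$, never returns to $N_i$.

Let $\psi(x) \coloneqq (x^2 - \bbE[X_1^3]\, x - 1)/\nu$, where $\nu \coloneqq \bbE[(X_1^2 - \bbE[X_1^3] X_1 - 1)^2]$.
We have $\nu > 0$ because $X_1$ has at least three support points, and
\begin{align}\label{eq:psi}
    \bbE[\psi(X_1)] = \bbE[X_1 \psi(X_1)] = 0, \qquad \bbE[X_1^2 \psi(X_1)] = 1 .
\end{align}
For $b \neq 0$, define the \emph{estimated cost} $C_i(a,b)$ and the criterion $\hat F(a,b)$ by
\begin{align}
    \zeta_i(a) &\coloneqq \sum_{j \in N_i} x_{ij}(a)^2 \psi(X_j) + \sum_{j,k \in N_i:\, j<k} x_{ij}(a) x_{ik}(a) X_j X_k, \notag\\
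    C_i(a,b) &\coloneqq r_i(a)^2 \sum_{j \in N_i} \psi(X_j) + \sum_{j \in N_i} \left\{ Y_j^2 \zeta_i(a) - 2 b Y_j Z_i(a) + b^2 \right\}, \notag\\
    \hat F(a,b) &\coloneqq a + \avg \left\{ \frac{Z_i(a) r_i(a)}{b} - \kappa \frac{C_i(a,b)}{b^2} \right\}. \label{eq:F}
\end{align}
Here $\kappa$ is any fixed number such that
\begin{align}\label{eq:kappa}
    \kappa > \kappa_0 \coloneqq \frac{\vartheta (1 + \bar a \sqrt d)}{2}, \qquad \vartheta \coloneqq \frac{1+\bar a^2}{1-\bar a^2}.
\end{align}
The threshold $\kappa_0$ depends only on $\bar a$ and $d$.
Unlike $\rho$, it expresses no belief about the size of $D$.

A \emph{pilot} is any random variable $\tilde a$ with values in $[0,\bar a]$, such as a truncated NA-GMM estimate.
Our default is the \emph{IV pilot}, which is $(\Go X)^\top Y / (\Go X)^\top \Go Y$ truncated to $[0,\bar a]$.
The network-discounted estimator is
\begin{align}\label{eq:est}
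    \hat\alpha \coloneqq \hat F(\tilde a, \tilde b), \qquad \text{where} \quad \tilde b \coloneqq \hat b(\tilde a), \quad \hat b(a) \coloneqq \avg X_i r_i(a).
\end{align}
Thus, $\hat\alpha$ is a one-step IV update of the pilot, minus a discount for the estimated network error.
Any statistic with a zero denominator is set to zero.

\section{One-Sided Bias Property}\label{sec:bias}

The reduced form of \eqref{eq:sar} is $Y = \eta + PX$, where $P = \beta_0 M_0$, $\eta = M_0 \varepsilon$, and $M_0 = (I-\alpha_0 G)^{-1}$.
Define
\begin{align*}
    v_i(a) \coloneqq \left( P_{i N_i} - a h_i^\top P_{N_i N_i} \right)^\top, \qquad u_i(a) \coloneqq P_{N_i N_i} x_i(a).
\end{align*}
The vector $v_i(a)$ contains the responses of the residual to the covariates in the working set.
The vector $u_i(a)$ contains the covariances of the IV with the outcomes in the working set.
If $G = \Go$ and $a = \alpha_0$, then $v_i = 0$ and $u_i = \beta_0 \one$.
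The first lemma says that $C_i$ measures the departure from these two equalities.

\begin{lemma}\label{lem:mom}
    Suppose that Assumption \ref{as:X} holds and that $Y = \eta + PX$ for an arbitrary non-random vector $\eta$ and matrix $P$.
    Conditionally on $(X_j)_{j \notin N_i}$, the mean of $Z_i(a) r_i(a)$ is $v_i(a)^\top x_i(a)$, and the mean of $C_i(a,b)$ is $\|v_i(a)\|^2 + \|u_i(a) - b\one\|^2$.
\end{lemma}

The second lemma is the classical maximum principle, stated for signed matrices.

\begin{lemma}\label{lem:max}
    Let $\|T\|_\infty \le \alpha < 1$ and $M = (I-T)^{-1}$, and let $N$ be a nonempty proper subset of $[n]$.
    Set $W \coloneqq (I - T_{N^c N^c})^{-1} T_{N^c N}$ and $S \coloneqq T_{NN} + T_{N N^c} W$.
    Then
    \begin{align*}
        M_{N^c N} = W M_{NN}, \qquad (M_{NN})^{-1} = I - S, \qquad \|W\|_\infty \le \alpha, \qquad \|S\|_\infty \le \alpha,
    \end{align*}
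    and $|W_{iN} - T_{iN}|_1 \le \alpha |T_{i N^c}|_1$ for every $i \notin N$.
    If $T$ is nonnegative, so is $S$.
\end{lemma}

Apply Lemma \ref{lem:max} with $T = \alpha_0 G$ and $N = N_i$, and let $w_i^\top$ be row $i$ of $W$.
The vector $w_i$ collects every route by which the working set influences $i$, including routes through unobserved links, and $\one^\top w_i \le \alpha_0$.
Since $v_i^\top = (w_i - a h_i)^\top P_{N_i N_i}$ and $\one^\top h_i = 1$, we obtain the identity
\begin{align}\label{eq:key}
    a + \frac{v_i^\top x_i}{b} = \one^\top w_i + \frac{(w_i - a h_i)^\top (u_i - b\one)}{b}.
\end{align}
Only the last term can lift the IV update above $\alpha_0$.
Its first factor is controlled by $v_i$, because the inverse of $P_{N_i N_i}$ is bounded for every true network.
The term is therefore dominated by the mean of the estimated cost.

To state the result, let $F(a,b) \coloneqq \bbE[\hat F(a,b)]$ and $b(a) \coloneqq \bbE[\hat b(a)]$.
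The pseudo-true value at the pilot value $a$ is $\alpha^*(a) \coloneqq F(a, b(a))$.
We measure the network error by
\begin{align*}
    \Delta_1 \coloneqq \avg \Big( 1 - \sum_{j \in N_i} G_{ij} \Big), \qquad
    \Delta_2 \coloneqq \avg \sum_{j \in N_i} D_{ij}^2, \qquad
    \delta_0 \coloneqq \alpha_0 \Delta_1 + \alpha_0^2 \Delta_2,
\end{align*}
and set $\delta(a) \coloneqq \delta_0 + (a - \alpha_0)^2$.
For a nonnegative row-normalized $G$, $\Delta_1$ is the average true weight that the working sets miss.
The quantity $\Delta_2$ is the squared norm that NA-GMM penalizes, evaluated at the actual errors on the working sets and divided by $n$.

\begin{theorem}[Sign and order of the bias]\label{thm:bias}
    Suppose that Assumptions \ref{as:X} -- \ref{as:true} hold and $\alpha_0 \le \bar a$.
    There are constants $c_1, c_2 > 0$, depending only on $(\bar a, d, c_M, \kappa)$, such that for every $n$ and every $a \in [0,\bar a]$,
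    \begin{align*}
        c_1 \delta(a) \le \alpha_0 - \alpha^*(a) \le c_2 \delta(a).
    \end{align*}
\end{theorem}

The theorem holds for network errors of any size.
No network error and no error in the pilot can bias the estimator upward.
Errors that only reallocate weight within the working sets matter at second order.

\begin{example}[Triangle design]
    Let $\alpha_0 = 1/2$, $\beta_0 = 1$, and $N_i = \mathcal U(i)$.
    NA-GMM converges to $\alpha^\dagger = 6/11 \approx 0.545$.
    At $a = 6/11$, for either orientation and listing the true peer first,
    \begin{align*}
        x_i = \tfrac{70}{121}(1,1)^\top, \qquad v_i = \tfrac{2}{11}(1,-1)^\top, \qquad u_i = \tfrac{1}{121}(120,100)^\top, \qquad b(a) = \tfrac{10}{11}.
    \end{align*}
    The IV update is zero, but $\bbE[C_i]/b(a)^2 = 1168/12100$.
    With $\bar a = 0.6$ and $\kappa = 2 > \kappa_0 \approx 1.96$, we get $\alpha^*(6/11) \approx 0.352$.
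    The overstatement is removed, and the value remains informative although half of the observed links are false.
\end{example}

\section{Asymptotic Properties}\label{sec:asymp}

\subsection{A uniformly valid lower confidence bound}

The variance of $\hat\alpha$ depends on the true network, which is also the obstacle to inference noted by \citet{hoshino2026}.
Theorem \ref{thm:bias} lets us avoid it.
When the network error is not small, the downward bias dominates the sampling error.
The standard error therefore needs to be accurate only when the observed network is nearly right.

Accordingly, we compute the standard error by re-randomizing in the observed model.
Let $\hat\eta \coloneqq Y - \tilde b M(\tilde a) X$, draw a new vector $X^*$ from the law of $X$, and set $Y^* \coloneqq \hat\eta + \tilde b M(\tilde a) X^*$.
Let $\hat F^*$ be \eqref{eq:F} computed from $(Y^*, X^*)$, and define
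\begin{align*}
    \hat s^2 \coloneqq n \Var\left\{ \hat F^*(\tilde a, \tilde b) \,\middle|\, Y, X, \tilde a \right\}.
\end{align*}
This can be evaluated to any precision by simulation.
For $\gamma \in (0,1/2)$, let $z$ be the $1-\gamma$ quantile of $N(0,1)$.
Our lower confidence bound is
\begin{align*}
    \hat L \coloneqq \min\left\{ \bar a, \, \max\left\{ 0, \, \hat\alpha - z \hat s/\sqrt n \right\} \right\}.
\end{align*}

\begin{theorem}[Asymptotic normality]\label{thm:clt}
    Suppose that Assumptions \ref{as:X} -- \ref{as:true} hold and $\alpha_0 \le \bar a$, and let $\tilde a$ be any pilot.
    (i) $\hat\alpha - \alpha^*(\tilde a) = O_P(n^{-1/2})$ and $\hat s = O_P(1)$.
    (ii) If $\delta(\tilde a) = o_P(1)$, then $\sqrt n \{\hat\alpha - \alpha^*(\tilde a)\}/\hat s \overset{d}{\to} N(0,1)$.
\end{theorem}

\begin{theorem}[Validity and tightness]\label{thm:main}
    Suppose that Assumptions \ref{as:X} -- \ref{as:true} hold.
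    \begin{enumerate}
        \item[(i)] For every sequence of true networks and every pilot, $\liminf_{n \to \infty} \Pr(\hat L \le \alpha_0) \ge 1-\gamma$.
        \item[(ii)] If $\alpha_0 \le \bar a$ and $\tilde a$ is the IV pilot, then $\alpha_0 - \hat L = O_P( n^{-1/2} + \alpha_0 \Delta_1 + \alpha_0^2 \Delta_2 )$.
        \item[(iii)] If $\alpha_0 < \bar a$, $\tilde a$ is the IV pilot, and $\delta_0 = o(n^{-1/2})$, then $\sqrt n (\hat\alpha - \alpha_0)/\hat s \overset{d}{\to} N(0,1)$ and $\Pr(\hat L \le \alpha_0) \to 1-\gamma$.
    \end{enumerate}
\end{theorem}

Part (i) does not assume $\alpha_0 \le \bar a$.
The constant $\bar a$ is only the largest value that the procedure can certify.
Part (iii) covers the correct network and errors in $o(\sqrt n)$ rows, which is the order of error that \citet{lewbel2024} show to be ignorable for inference.
It also allows \emph{every} row to be misweighted within its working set by $o(n^{-1/4})$.

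If the working sets are known to carry all of the true weight, the same device gives an upper bound.
Let $\hat\alpha^+$ and $\hat s^+$ be computed with $-\kappa$ in place of $\kappa$, and set $\hat U \coloneqq \hat\alpha^+ + z \hat s^+/\sqrt n$.

\begin{corollary}[Correct uncertainty set]\label{cor:two}
    Suppose that Assumptions \ref{as:X} -- \ref{as:true} hold, $\alpha_0 \le \bar a$, and $\Delta_1 = 0$.
    With the IV pilot, $\liminf_{n \to \infty} \Pr(\hat L \le \alpha_0 \le \hat U) \ge 1 - 2\gamma$ and $\hat U - \hat L = O_P(n^{-1/2} + \alpha_0^2 \Delta_2)$.
\end{corollary}

This interval covers the true coefficient rather than a pseudo-true one, and its length adapts to the unknown size of the network error.

\subsection{Limits on any valid procedure}

Fix the law of $X$ and a sequence of observed networks satisfying Assumptions \ref{as:X} and \ref{as:obs}.
Call a lower or upper confidence bound \emph{valid} if its coverage has limit inferior at least $1-\gamma$ along every sequence satisfying Assumption \ref{as:true}, for every choice of the constants there.
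Let $\mathsf P_a$ be the correctly specified model with $G = \Go$, $\alpha_0 = a$, $\beta_0 = 1$, and $\varepsilon = \xi \one + e$, where the intercept $\xi$ and $e_1, \ldots, e_n$ are IID $N(0,1)$.

\begin{theorem}[Impossibility results]\label{thm:lower}
    Fix $a \in (0,\bar a)$, and let $L'$ and $U'$ be any valid lower and upper bounds.
    \begin{enumerate}
        \item[(i)] For every $u < 1$, $\liminf_{n \to \infty} \mathsf P_a(U' \ge u) \ge 1-\gamma$.
        \item[(ii)] Let $t_n > 0$ satisfy $\sup_n t_n < \bar a - a$. There is a sequence of models with nonnegative row-normalized $G$, $\alpha_0 \le \bar a$, and $\alpha_0 n^{-1} \sum_{i,j} |D_{ij}| \le 2t_n$, along which $\liminf_{n \to \infty} \Pr(\alpha_0 - L' \ge t_n) \ge 1-\gamma$.
        \item[(iii)] For every $s > 0$, under $\mathsf P_{a + s/\sqrt n}$, $\liminf_{n \to \infty} \Pr(\alpha_0 - L' \ge s/\sqrt n) \ge 1 - \gamma - cs$.
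    \end{enumerate}
\end{theorem}

By part (i), a valid upper bound is uninformative even when the observed network is correct.
Unrestricted network errors can thus hide a spillover from every procedure, whereas by Theorem \ref{thm:main} they cannot fake one for ours.
Since $\Delta_1 + \Delta_2 \le 3 n^{-1} \sum_{i,j} |D_{ij}|$, Theorem \ref{thm:main}(ii) gives
\begin{align*}
    \alpha_0 - \hat L = O_P\Big( \frac{1}{\sqrt n} + \frac{\alpha_0}{n} \sum_{i,j} |D_{ij}| \Big).
\end{align*}
Parts (ii) and (iii) show that neither term can be reduced in order in the worst case, for any admissible observed network.
The bound $\hat L$ attains this rate without being told the size of $D$.

\section{Conclusion}\label{sec:conclude}

With a non-binary randomized covariate, the part of a network error that can inflate the SAR coefficient leaves a measurable trace in the second moments of the outcomes.
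Subtracting it gives a lower confidence bound that is valid for every true network and is root-$n$ tight when the observed network is right.

The results have limits.
They exclude contextual effects, and they do not cover a binary covariate, for which $\psi$ does not exist.
We do not know whether a bound with the same properties exists in the binary case.
We also do not claim that the term $\Delta_2$ is necessary when $\Delta_1 = 0$.
Finally, our optimality statements concern rates.
The constant $\kappa_0$ has not been optimized, the discount adds sampling noise, and large network errors can drive $\hat L$ to zero.
Finite-sample performance remains to be studied.

\appendix
\bigskip
\begin{center}
    \Large \textbf{Appendix}
\end{center}

\section{Proofs for Sections \ref{sec:model} and \ref{sec:bias}}

\subsection{Proof of Proposition \ref{prop:fool}}

Let $J$ be the $3 \times 3$ cyclic shift.
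A block of $\Go$ is $H = (J + J^2)/2$, and $H^2 = (I+H)/2$.
We have $(I - \alpha_0 J)^{-1} = (I + \alpha_0 J + \alpha_0^2 J^2)/(1-\alpha_0^3)$.
Averaging over the two orientations gives $\bar M = (I + sH)/(1-\alpha_0^3)$ with $s = \alpha_0 + \alpha_0^2$.
Moreover,
\begin{align*}
    (I - aH)(I + sH) = (1 - as/2) I + (s - a - as/2) H .
\end{align*}
This is a multiple of $I$ at $a = 2s/(2+s) = \alpha^\dagger$.
Comparing row sums gives $\beta_0 (I - \alpha^\dagger H) \bar M = \beta^\dagger I$, which proves the first claim.

Given $X$, the residuals at $\theta^\dagger$ have mean zero and are independent across groups.
Hence $\bar q_n(\theta^\dagger) = O_P(n^{-1/2})$.
Since $m = 2n$, the matrix inverted in \eqref{eq:nagmm} is $O_P(1)$ uniformly on $\Theta$, and it is bounded below by $\Omega_n^{-1}$.
Comparing the criterion at $\hat\theta_{n,\rho}$ and at $\theta^\dagger$ therefore gives $\bar q_n(\hat\theta_{n,\rho}) = O_P(n^{-1/2})$.
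It follows that $n^{-1} \sum_i Z_i ((\Go Y)_i, X_i) (\hat\theta_{n,\rho} - \theta^\dagger) = O_P(n^{-1/2})$.
By the law of large numbers over groups, the two rows belonging to the IVs $(\Go X)_i$ and $X_i$ converge to a triangular matrix with diagonal entries $\beta_0 \tr(H^2 \bar M)/3 \neq 0$ and $1$.
This proves the second claim. \qed

\subsection{Proof of Lemma \ref{lem:mom}}

Given $(X_j)_{j \notin N_i}$, each of $r_i(a)$ and $Y_k$ has the form $\ell_0 + \sum_{j \in N_i} \ell_j X_j$, where $\ell_0$ is known and $\ell = (\ell_j)_{j \in N_i}$ is non-random.
Call such a variable $V$.
By independence and \eqref{eq:psi}, for distinct $j, k \in N_i$ the conditional means of $V X_j$, $V^2 \psi(X_j)$, and $V^2 X_j X_k$ are $\ell_j$, $\ell_j^2$, and $2 \ell_j \ell_k$.
Hence the conditional means of
\begin{align}\label{eq:prod}
    V Z_i, \qquad V^2 \sum_{j \in N_i} \psi(X_j), \qquad V^2 \zeta_i
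\end{align}
are $\ell^\top x_i$, $\|\ell\|^2$, and $(\ell^\top x_i)^2$.
For $V = r_i(a)$ we have $\ell = v_i$.
For $V = Y_k$ with $k \in N_i$, $\ell^\top x_i$ is entry $k$ of $u_i$. \qed

\subsection{Proof of Lemma \ref{lem:max}}

The columns $N$ of the equation $M = I + TM$ read
\begin{align*}
    M_{N^c N} = T_{N^c N} M_{NN} + T_{N^c N^c} M_{N^c N}, \qquad M_{NN} = I + T_{NN} M_{NN} + T_{N N^c} M_{N^c N}.
\end{align*}
The first gives $M_{N^c N} = W M_{NN}$, and the second then gives $(I - S) M_{NN} = I$.
Next, $W = T_{N^c N} + T_{N^c N^c} W$ implies $\|W\|_\infty \le \alpha \max\{1, \|W\|_\infty\}$.
Since $\alpha < 1$, this forces $\|W\|_\infty \le \alpha$.
The same equation yields the bound on $W_{iN} - T_{iN}$.
The definition of $S$ gives $\|S\|_\infty \le \alpha$, and the Neumann series for $W$ gives nonnegativity. \qed

\subsection{Proof of Theorem \ref{thm:bias}}

Let $T = \alpha_0 G$, $g_i = T_{iN_i}^\top$, and $t_i = \alpha_0 - \one^\top g_i$.
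Since $|g_i|_1 + |T_{iN_i^c}|_1 \le \alpha_0$, we have $|T_{iN_i^c}|_1 \le t_i \le 2$.
Also, $n^{-1}\sum_i t_i = \alpha_0 \Delta_1$ and $n^{-1} \sum_i \|g_i - \alpha_0 h_i\|^2 = \alpha_0^2 \Delta_2$.
Lemma \ref{lem:max} gives $|w_i - g_i|_1 \le \alpha_0 t_i$.
Hence $\bar w \coloneqq n^{-1} \sum_i \one^\top w_i$ satisfies
\begin{align}\label{eq:wbar}
    (1 - \bar a)\, \alpha_0 \Delta_1 \le \alpha_0 - \bar w \le 2 \alpha_0 \Delta_1 .
\end{align}
By Lemma \ref{lem:mom}, applied conditionally on $\varepsilon$,
\begin{align}\label{eq:Fpop}
    F(a,b) = a + \avg \frac{v_i^\top x_i}{b} - \kappa \frac{Q(a,b)}{b^2}, \qquad Q(a,b) \coloneqq \avg \left( \|v_i\|^2 + \|u_i - b\one\|^2 \right).
\end{align}

\paragraph{Step 1: the scale $b(a)$.}
We have $b(a) = \beta_0 n^{-1} \tr\{(I - a\Go) M_0\}$.
Apply Lemma \ref{lem:max} with $N = \{i\}$.
Since $T_{ii} = 0$, the scalar $S$ satisfies $|S| \le \alpha_0^2$, and $|W_{ji}| \le \alpha_0$ for $j \neq i$.
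The $i$-th diagonal entry of $(I - a\Go) M_0$ equals $(1 - a \sum_{j \neq i} \Go_{ij} W_{ji})/(1-S)$.
Therefore,
\begin{align}\label{eq:scale}
    1/\vartheta \le b(a)/\beta_0 \le \vartheta .
\end{align}
In the rest of the proof, $b = b(a)$ and $Q = Q(a, b(a))$.

\paragraph{Step 2: the product term.}
For $N = N_i$, the matrix $S$ has at most $d$ rows, each of Euclidean norm at most $\bar a$.
Thus $\|I - S\|_{\mathrm{op}} \le 1 + \bar a \sqrt d$.
Because $(w_i - a h_i)^\top = v_i^\top (I-S)/\beta_0$,
\begin{align}\label{eq:wv}
    \|w_i - a h_i\| \le (1 + \bar a \sqrt d)\, \|v_i\| / |\beta_0| .
\end{align}
By \eqref{eq:scale} and \eqref{eq:wv}, the last term of \eqref{eq:key} is in absolute value at most
\begin{align*}
    \vartheta (1 + \bar a \sqrt d) \frac{\|v_i\| \, \|u_i - b\one\|}{b^2} \le \kappa_0 \frac{\|v_i\|^2 + \|u_i - b\one\|^2}{b^2}.
\end{align*}
Averaging \eqref{eq:key} over $i$ and using \eqref{eq:Fpop}, we obtain, for every real $\kappa$,
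\begin{align}\label{eq:sandwich}
    (\kappa - \kappa_0) Q/b^2 \le \bar w - \alpha^*(a) \le (\kappa + \kappa_0) Q/b^2 .
\end{align}
In view of \eqref{eq:wbar}, \eqref{eq:scale}, and $\kappa > \kappa_0$, it remains to show that
\begin{align}\label{eq:equiv}
    c^{-1} \delta(a) \le \alpha_0 \Delta_1 + Q/\beta_0^2 \le c\, \delta(a).
\end{align}

\paragraph{Step 3: the lower bound in \eqref{eq:equiv}.}
By \eqref{eq:wv}, $|w_i - g_i|_1 \le t_i$, and $t_i^2 \le 2t_i$, we have $\|g_i - a h_i\|^2 \le c (t_i + \|v_i\|^2/\beta_0^2)$.
Since $\alpha_0 - a = t_i + \one^\top (g_i - a h_i)$, a bound of the same form holds for $(\alpha_0 - a)^2$, and hence for $\|g_i - \alpha_0 h_i\|^2$.
Averaging over $i$ gives the claim.

\paragraph{Step 4: the upper bound in \eqref{eq:equiv}.}
Let $\epsilon_i$ and $\tau_i(a)$ be the $\ell_1$ norms of row $i$ of $T - a\Go$ and of $M_0 - M(a)$.
Then $\epsilon_i \le t_i + \sqrt d\, \|g_i - \alpha_0 h_i\| + |a - \alpha_0|$, so that $n^{-1} \sum_i \epsilon_i^2 \le c\,\delta(a)$.
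The identity $M_0 - M(a) = M(a)(T - a\Go) M_0$ gives $\tau_i(a) \le (1-\bar a)^{-1} \sum_k M(a)_{ik} \epsilon_k$.
Since $0 \le M(a) \le M(\bar a)$ entrywise, $\|M(a)\|_{\mathrm{op}}^2 \le \|M(a)\|_1 \|M(a)\|_\infty \le c_M/(1-\bar a)$.
Consequently,
\begin{align}\label{eq:tau}
    \avg \tau_i(a)^2 \le c\, \delta(a).
\end{align}
The quantities $v_i$, $u_i$, and $b(a)$ are linear in $P$, and they equal $0$, $\beta_0 \one$, and $\beta_0$ when $P = \beta_0 M(a)$.
With $N_i^+ \coloneqq N_i \cup \{i\}$, it follows that
\begin{align*}
    \|v_i\| + \|u_i - \beta_0 \one\| \le c |\beta_0| \sum_{j \in N_i^+} \tau_j(a), \qquad |b(a) - \beta_0| \le |\beta_0| \avg \sum_{j \in N_i^+} \tau_j(a).
\end{align*}
Each unit lies in at most $d+1$ of the sets $N_i^+$.
Thus \eqref{eq:tau} gives
\begin{align}\label{eq:Qsmall}
    Q(a, \beta_0) + \{b(a) - \beta_0\}^2 \le c \beta_0^2 \delta(a),
\end{align}
and hence $Q \le c \beta_0^2 \delta(a)$. \qed

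\section{Proofs for Section \ref{sec:asymp}}

\subsection{Auxiliary lemmas}

Let $\bbE_X$ denote the expectation over $X$ with $\varepsilon$ held fixed.
Call $(g_i)_{i \in [n]}$ an \emph{anchored family} if each $g_i$ is a polynomial in $X$ of degree at most four whose conditional mean given $(X_j)_{j \notin N_i^+}$ is constant.
Such a $g_i$ may depend on every coordinate of $X$.
Linear combinations of anchored families are anchored.
The next lemma is the reason why no condition on the columns of $G$ is needed.

\begin{lemma}\label{lem:var}
    For an anchored family, $\Var(\sum_i g_i) \le 4(d+1) \sum_i \bbE[g_i^2]$.
\end{lemma}

\begin{proof}
    Write the orthogonal Hoeffding decomposition $g_i = \sum_{A \subset [n]} g_{i,A}$.
    By the degree bound, $g_{i,A} = 0$ if $|A| > 4$.
    The components with $A \cap N_i^+ = \emptyset$ add up to the conditional mean, so they vanish unless $A = \emptyset$.
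    Hence, for each nonempty $A$, at most $4(d+1)$ indices $i$ have $g_{i,A} \neq 0$.
    By orthogonality and the Cauchy--Schwarz inequality,
    \begin{align*}
        \Var\Big( \sum_i g_i \Big) = \sum_{A \neq \emptyset} \bbE\Big[ \Big( \sum_i g_{i,A} \Big)^2 \Big] \le 4(d+1) \sum_i \sum_{A \neq \emptyset} \bbE[g_{i,A}^2] \le 4(d+1) \sum_i \bbE[g_i^2],
    \end{align*}
    as claimed.
\end{proof}

For a non-random configuration $\omega = (a,b,\eta,P)$, let $f_i(\omega)$ be the $i$-th summand of \eqref{eq:F} computed from $Y = \eta + PX$.
These form an anchored family by Lemma \ref{lem:mom}.
Define
\begin{align*}
    \bbS(\omega) \coloneqq \frac{1}{\sqrt n} \sum_{i \in [n]} \{ f_i(\omega) - \bbE_X f_i(\omega) \}, \qquad \sigma(\omega)^2 \coloneqq \bbE_X[\bbS(\omega)^2].
\end{align*}
Then $\hat s = \sigma(\hat\omega)$, where $\hat\omega \coloneqq (\tilde a, \tilde b, \hat\eta, \tilde b M(\tilde a))$.
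Call $\omega$ \emph{$K$-bounded} if $a \in [0,\bar a]$ and each of $|b|$, $1/|b|$, $\|P\|_\infty$, and $n^{-1} \sum_i \eta_i^4$ is at most $K$.
Let
\begin{align*}
    \dist(\omega,\omega') \coloneqq |a - a'| + |b - b'| + \Big( \frac1n \sum_{j \in [n]} \chi_j^4 \Big)^{1/4}, \qquad \chi_j \coloneqq |\eta_j - \eta_j'| + |P_{j\cdot} - P'_{j\cdot}|_1 .
\end{align*}

\begin{lemma}\label{lem:lip}
    For $K$-bounded $\omega$ and $\omega'$, $\sigma(\omega) \le c_K$ and $\bbE_X[\{\bbS(\omega) - \bbS(\omega')\}^2]^{1/2} \le c_K \dist(\omega,\omega')$.
\end{lemma}

\begin{proof}
    We have $\partial_a x_i(a) = -\{M(a)_{N_iN_i}\}^{-1} \{M(a) \Go M(a)\}_{N_iN_i} x_i(a)$.
    By Lemma \ref{lem:max}, its entries are bounded by $2/(1-\bar a)^2$.
    Hence $f_i(\omega)$ is a sum of boundedly many terms, each a product of three factors: a coefficient that is bounded and Lipschitz in $(a,b)$, a monomial of degree at most two in $X$, and at most two outcomes $Y_j$ with $j \in N_i^+$.

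    By Minkowski's inequality, for each $p \ge 1$ the $L^p$ norm of $Y_j$ is at most $|\eta_j| + c_p K$, and that of $Y_j - Y_j'$ is at most $c_p \chi_j$.
    Let $R_i = 1 + \sum_{j \in N_i^+} (|\eta_j| + |\eta_j'|)$.
    H\"older's inequality gives
    \begin{align}\label{eq:Lp}
        \|f_i(\omega)\|_{L^p} \le c_{K,p} R_i^2, \qquad
        \|f_i(\omega) - f_i(\omega')\|_{L^2} \le c_K R_i^2 (|a-a'| + |b-b'|) + c_K R_i \sum_{j \in N_i^+} \chi_j .
    \end{align}
    Since $n^{-1} \sum_i R_i^4 \le c_K$, both claims follow from Lemma \ref{lem:var} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:ref}
    Let $\omega^\circ = (\alpha_0, \beta_0, \eta, \beta_0 M(\alpha_0))$ with $\alpha_0 \le \bar a$.
    (i) $\sigma(\omega^\circ) \ge c > 0$ for every $\eta$.
    (ii) If $n^{-1} \sum_i |\eta_i|^q = O(1)$, then $\bbS(\omega^\circ)/\sigma(\omega^\circ) \overset{d}{\to} N(0,1)$.
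\end{lemma}

\begin{proof}
    (i) Let $g$ be a polynomial of degree at most four, and let $k \neq l$.
    By \eqref{eq:psi}, $\bbE[g\, \psi(X_k) \psi(X_l)]$ is the coefficient of $X_k^2 X_l^2$ in $g$.
    Under $\omega^\circ$, $r_i(\alpha_0)$ equals $\beta_0 X_i$ plus a constant, and $M(\alpha_0)$ and $x_i(\alpha_0)$ are nonnegative.
    Thus every coefficient of degree four in $-f_i(\omega^\circ)/\kappa$ is nonnegative, and that of $X_i^2 X_j^2$ is at least $1/\nu$ for $j \in N_i$.

    Choose $j(i) \in N_i$ for each $i$, and let $R = \sum_i \psi(X_i) \psi(X_{j(i)})$.
    Then $\bbE[R] = 0$ and $|\bbE[R \sum_i f_i(\omega^\circ)]| \ge |\kappa| n/\nu$.
    Lemma \ref{lem:var} gives $\bbE[R^2] \le cn$.
    The claim follows from the Cauchy--Schwarz inequality.

    (ii) Let $\omega^{(k)}$ be $\omega^\circ$ with $M(\alpha_0)$ replaced by $\sum_{l \le k} (\alpha_0 \Go)^l$ in the last component.
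    Then $\dist(\omega^{(k)}, \omega^\circ) \le c \bar a^k$.
    By Lemma \ref{lem:lip} and part (i), $\sigma(\omega^{(k)})$ is bounded away from zero for large $k$, and the standardized versions of $\bbS(\omega^{(k)})$ and $\bbS(\omega^\circ)$ differ by at most $c \bar a^k$ in $L^2$, uniformly in $n$.

    For fixed $k$, the variables $f_i(\omega^{(k)})$ have a dependency graph of bounded degree, by Assumption \ref{as:obs}(ii).
    We use the following result of \citet{chen2004}: if centered variables $\xi_i$ have a dependency graph of degree at most $d'$, their sum has variance one, and $2 < p \le 3$, then the Kolmogorov distance between the sum and $N(0,1)$ is at most $c(d') \sum_i \bbE|\xi_i|^p$.
    With $p = q/2$ and \eqref{eq:Lp}, this bound is $O(n^{1-q/4}) = o(1)$.
    Letting $n \to \infty$ and then $k \to \infty$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

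Since $\|M_0\|_\infty \le 1/(1-\bar a)$, we have $\|P\|_\infty \le c$ and $\max_i \bbE|\eta_i|^q \le c$.
In particular, $n^{-1} \sum_i |\eta_i|^q = O_P(1)$.
Collecting powers of $b$ in \eqref{eq:F}, write
\begin{align*}
    \sqrt n \{\hat b(a) - b(a)\} = \bbG_0(a), \qquad \sqrt n \{\hat F(a,b) - F(a,b)\} = \bbG_1(a)/b + \bbG_2(a)/b^2 .
\end{align*}
Each $\bbG_k(a)$ is built from $X_i r_i(a)$ or from the products in \eqref{eq:prod}, whose means do not depend on $\eta$.
Given $\varepsilon$, it is therefore a centered sum over an anchored family, divided by $\sqrt n$.
The same holds for its derivative in $a$.
The summands obey the first bound in \eqref{eq:Lp}, by the same argument.
Lemma \ref{lem:var} then gives $\bbE[\bbG_k(a)^2] + \bbE[\{\partial_a \bbG_k(a)\}^2] \le c$ for all $a$.
Since $|\bbG_k(a) - \bbG_k(a')|^2 \le |a - a'| \int_0^{\bar a} \{\partial_t \bbG_k(t)\}^2 \, dt$,
\begin{align}\label{eq:equi}
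    \sup_a |\bbG_k(a)| = O_P(1), \qquad \sup_{a \neq a'} \frac{|\bbG_k(a) - \bbG_k(a')|}{|a-a'|^{1/2}} = O_P(1).
\end{align}

(i) By \eqref{eq:scale} and \eqref{eq:equi}, with probability approaching one the segment between $b(\tilde a)$ and $\tilde b$ is bounded and bounded away from zero.
For some $b'$ on this segment,
\begin{align}\label{eq:expand}
    \sqrt n \{\hat\alpha - \alpha^*(\tilde a)\} = \bbG_1(\tilde a)/\tilde b + \bbG_2(\tilde a)/\tilde b^2 + \partial_b F(\tilde a, b')\, \bbG_0(\tilde a).
\end{align}
From \eqref{eq:Fpop},
\begin{align*}
    \partial_b F(a,b) = \avg \left[ -\frac{v_i^\top x_i}{b^2} + \frac{2\kappa \{ \|v_i\|^2 + u_i^\top (u_i - b\one) \}}{b^3} \right].
\end{align*}
The vectors $v_i$, $u_i$, and $x_i$ are bounded, so $|\partial_b F(\tilde a, b')| \le c\, Q(\tilde a, b')^{1/2} \le c$.
Hence \eqref{eq:expand} is $O_P(1)$.
Next, $|\hat\eta| \le |Y| + |\tilde b| M(\bar a) |X|$ entrywise, which gives $n^{-1} \sum_i \hat\eta_i^4 = O_P(1)$.
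Lemma \ref{lem:lip} yields $\hat s = O_P(1)$.

(ii) Now $\delta_0 \to 0$ and $\tilde a - \alpha_0 = o_P(1)$.
By \eqref{eq:Qsmall}, $\tilde b - \beta_0$, $b' - \beta_0$, and $Q(\tilde a, b')$ are all $o_P(1)$.
Thus, by \eqref{eq:equi}, the right-hand side of \eqref{eq:expand} equals $\bbS(\alpha_0, \beta_0, \eta, P) + o_P(1)$.
The $\tau_i(\alpha_0)$ are bounded, so \eqref{eq:tau} gives $n^{-1} \sum_i \tau_i(\alpha_0)^4 \le c \delta_0 \to 0$.
Applying Lemma \ref{lem:lip} conditionally on $\varepsilon$, we get
\begin{align*}
    \sqrt n \{\hat\alpha - \alpha^*(\tilde a)\} = \bbS(\omega^\circ) + o_P(1).
\end{align*}
Lemma \ref{lem:ref}(ii) holds along every sequence of $\eta$ with $n^{-1} \sum_i |\eta_i|^q \le K$, and hence uniformly over such $\eta$.
Because $\eta$ is independent of $X$ and this average is $O_P(1)$, $\bbS(\omega^\circ)/\sigma(\omega^\circ) \overset{d}{\to} N(0,1)$ unconditionally.

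It remains to compare $\hat s$ with $\sigma(\omega^\circ)$.
Let $B = M(\bar a) + M(\bar a) \Go M(\bar a)$, a non-random nonnegative matrix with bounded row sums.
Entrywise, with a common $o_P(1)$ factor,
\begin{align*}
    |\tilde b M(\tilde a) - \beta_0 M(\alpha_0)| \le o_P(1) B, \qquad |\hat\eta - \eta| \le |\beta_0 \{M_0 - M(\alpha_0)\} X| + o_P(1) B |X| .
\end{align*}
Entry $i$ of the first term on the right has fourth moment at most $c\, \tau_i(\alpha_0)^4$.
Hence $\dist(\hat\omega, \omega^\circ) = o_P(1)$.
Lemmas \ref{lem:lip} and \ref{lem:ref}(i) give $\hat s/\sigma(\omega^\circ) \to 1$ in probability, and Slutsky's theorem completes the proof. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:two}}

(i) It suffices to show that every subsequence has a further subsequence along which $\limsup \Pr(\hat L > \alpha_0) \le \gamma$.
If $\alpha_0 > \bar a$, then $\hat L < \alpha_0$ surely.
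We may therefore assume that $\alpha_0 \le \bar a$ and that the bounded sequence $\delta_0$ converges.
The event $\hat L > \alpha_0$ implies $\hat\alpha - z\hat s/\sqrt n > \alpha_0$, and in particular $\hat\alpha > \alpha_0$.
By Theorems \ref{thm:bias} and \ref{thm:clt}(i),
\begin{align}\label{eq:push}
    \hat\alpha \le \alpha_0 - c_1 \{\delta_0 + (\tilde a - \alpha_0)^2\} + O_P(n^{-1/2}).
\end{align}
If the limit of $\delta_0$ is positive, then $\Pr(\hat L > \alpha_0) \to 0$.

Suppose that $\delta_0 \to 0$, and let $E_n = \{|\tilde a - \alpha_0| \le n^{-1/5}\}$.
By \eqref{eq:push}, $\Pr(\{\hat L > \alpha_0\} \cap E_n^c) \to 0$.
Let $\tilde a'$ be the pilot that equals $\tilde a$ on $E_n$ and $\alpha_0$ elsewhere, and let $\hat\alpha'$ and $\hat s'$ be the corresponding statistics.
They agree with $\hat\alpha$ and $\hat s$ on $E_n$, and $\delta(\tilde a') \to 0$.
Since $\alpha^*(\tilde a') \le \alpha_0$, Theorem \ref{thm:clt}(ii) gives
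\begin{align*}
    \Pr(\{\hat L > \alpha_0\} \cap E_n) \le \Pr\left( \sqrt n \{\hat\alpha' - \alpha^*(\tilde a')\} > z \hat s' \right) \to \gamma .
\end{align*}

(ii) Before truncation, the IV pilot minus $\alpha_0$ is the ratio of $n^{-1} \sum_i (\Go X)_i r_i(\alpha_0)$ to $n^{-1} \sum_i (\Go X)_i (\Go Y)_i$.
Given $\varepsilon$, both are averages over anchored families.
By Lemma \ref{lem:var}, they are within $O_P(n^{-1/2})$ of their means.
By \eqref{eq:Qsmall} and \eqref{eq:tau}, these means are
\begin{align*}
    \avg h_i^\top v_i(\alpha_0) = O(\delta_0^{1/2}), \qquad
    \avg h_i^\top P_{N_iN_i} h_i = \beta_0 \avg h_i^\top M(\alpha_0)_{N_iN_i} h_i + O(\delta_0^{1/2}).
\end{align*}
Since $M(\alpha_0) \ge I$ entrywise, $h_i^\top M(\alpha_0)_{N_iN_i} h_i \ge \|h_i\|^2 \ge 1/d$.
Thus $(\tilde a - \alpha_0)^2 = O_P(n^{-1} + \delta_0)$ when $\delta_0$ is below a small constant.
Otherwise the same bound holds because $|\tilde a - \alpha_0| \le 1$.
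Therefore $\delta(\tilde a) = O_P(n^{-1} + \delta_0)$.
The claim follows from Theorems \ref{thm:bias} and \ref{thm:clt}(i), because truncation to $[0,\bar a]$ does not increase the distance to $\alpha_0$.

(iii) Here $\delta(\tilde a) = o_P(n^{-1/2})$.
Hence $\alpha^*(\tilde a) = \alpha_0 + o_P(n^{-1/2})$, and Theorem \ref{thm:clt}(ii) applies.
For $0 \le \alpha_0 < \bar a$, the event $\hat L \le \alpha_0$ is the event $\hat\alpha - z\hat s/\sqrt n \le \alpha_0$.

\medskip

For Corollary \ref{cor:two}, $\Delta_1 = 0$ and \eqref{eq:wbar} give $\bar w = \alpha_0$.
Replace $\kappa$ by $-\kappa$ in \eqref{eq:sandwich}.
By \eqref{eq:scale} and \eqref{eq:equiv}, the pseudo-true value of $\hat\alpha^+$ then \emph{exceeds} $\alpha_0$ by an amount between $c^{-1}\delta(a)$ and $c\,\delta(a)$.
The proof of Theorem \ref{thm:clt} uses only $\kappa \neq 0$.
The arguments for (i) and (ii), with the inequalities reversed, therefore give $\liminf \Pr(\hat U \ge \alpha_0) \ge 1-\gamma$ and $\hat U - \alpha_0 = O_P(n^{-1/2} + \delta_0)$.
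Bonferroni's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

(i) and (ii) Let $t = t_n > 0$ satisfy $\sup_n t_n < 1-a$.
For large $n$, set
\begin{align*}
    \lambda = 1 + \frac{t}{n-1}, \qquad t' = \frac{tn}{(n-1)\lambda}, \qquad \varsigma = 1 - \frac{t'}{1-a},
\end{align*}
so that $\varsigma$ is bounded away from zero.
Let $\mathsf Q$ be the model with
\begin{align*}
    \alpha_0 = \lambda a + t, \qquad \alpha_0 G = \lambda a \Go + t\, \frac{\one\one^\top - I}{n-1}, \qquad \beta_0 = \lambda, \qquad \varepsilon = \lambda (\varsigma \xi \one + e).
\end{align*}
It satisfies Assumption \ref{as:true}.
The matrix $G$ is nonnegative and row-normalized, and every row of $\alpha_0 D$ has $\ell_1$ norm at most $2t$.
With $\bar Y = \one^\top Y/n$, equation \eqref{eq:sar} rearranges to
\begin{align*}
    Y = a \Go Y + X + \xi' \one + e, \qquad \xi' \coloneqq t' \bar Y + \varsigma \xi .
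\end{align*}
Let $\bar V = n^{-1} \one^\top M(a)(X + e)$.
Then $\bar Y = \bar V + \xi'/(1-a)$, and solving for $\xi'$ gives $\xi' = \xi + t' \bar V/\varsigma$.
Thus $\mathsf Q$ differs from $\mathsf P_a$ only in that, given $(X,e)$, the standard normal intercept is shifted by $t' \bar V/\varsigma$.
Since $\bbE[\bar V^2] \le 2 c_M^2/n$, the total variation distance between the two laws of $(Y,X)$ is $O(n^{-1/2})$.

For (i), choose a constant $t$ with $u \le a + t < 1$.
Validity under $\mathsf Q$ gives $\liminf \mathsf Q(U' \ge u) \ge 1-\gamma$, and the same then holds under $\mathsf P_a$.
For (ii), validity under $\mathsf P_a$ gives $\liminf \mathsf Q(L' \le a) \ge 1-\gamma$.
Under $\mathsf Q$, we have $a + t_n \le \alpha_0 \le \bar a$ for large $n$.

(iii) Let $a_n = a + s/\sqrt n$, $\mu = X + \xi\one$, and $B = (s/\sqrt n)\, \Go M(a_n)$.
For large $n$, $\|B\|_{\mathrm{op}} \le cs/\sqrt n \le 1/2$.
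Given $(X,\xi)$, the vector $(I - a\Go) Y$ is $N(\mu, I)$ under $\mathsf P_a$ and $N((I+B)\mu, (I+B)(I+B)^\top)$ under $\mathsf P_{a_n}$.
The conditional Kullback--Leibler divergence of the second law from the first is
\begin{align*}
    \tfrac12 \|B\mu\|^2 + \tfrac12 \tr(B^\top B) + \tr B - \log\det(I+B) \le c s^2 (1 + \|\mu\|^2/n).
\end{align*}
Its mean is at most $cs^2$, so Pinsker's inequality bounds the total variation distance by $cs$.
Validity under $\mathsf P_a$ then gives $\liminf \mathsf P_{a_n}(L' \le a) \ge 1 - \gamma - cs$. \qed

\end{document}
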